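# Completeness of information inequalities for latent structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear inequalities between entropies are a standard tool for rejecting Bayesian networks with hidden variables. They are regarded as a lossy relaxation, and for some networks they say nothing beyond conditional independence. We show that the loss can be undone. Adjoin to the data an independent die, together with all functions of the die and one observed variable. Suppose that the network has no mediators, as is the case for all common ancestor models and all Bell-type networks. Then, for a large enough die, every incompatible distribution violates a linear entropy inequality of the enlarged network. The inequality holds for all alphabets and mechanisms, and linear programming finds it. The size of the violation converges to the least information that an additional common ancestor must carry to explain the data. With a mediator, completeness can fail: for the instrumental network, all these inequalities together are equivalent to the single one found by Chaves et al. The positive results rest on a theorem that recovers a joint probability distribution from the polymatroid axioms.

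## 1. Introduction

A basic task of causal inference is to rule out hypotheses about hidden causes. A hypothesis is a directed acyclic graph (DAG) in which some nodes are unobserved. One has to decide whether the observed distribution is a marginal of a Bayesian network on that graph. The compatible distributions form a semi-algebraic set, which is usually not convex and is hard to describe.

Chaves, Luft, Maciel, Gross, Janzing and Schölkopf [1], building on [2–4], proposed to work with entropies. Causal assumptions then become linear constraints, and eliminating the hidden variables yields linear inequalities that hold for all alphabets. They obtained tests for common ancestors and for instruments, and showed that the size of a violation bounds the strength of a missing causal link. This leaves two questions. How much of the causal content of a distribution can such inequalities detect? And how good are the bounds on strength?

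Later work has mostly found limitations. For the Bell DAG and all line-like networks, entropic inequalities add nothing to the observed independencies [5]. Non-Shannon inequalities tighten the description of other networks [6], but the method is considered to discard much of the information in the data [7]. For marginal problems, mixing the data with shared randomness makes entropic tests complete in certain binary scenarios [8]. There is evidence that this fails already with three outcomes [9].

Two completeness results are close to ours. Thakor, Chan and Grant [10] showed that the exact entropies of suitable auxiliary variables determine a distribution. This does not yield linear inequalities, which see only the closed convex cone generated by the entropy vectors. Section 4.4 shows that the difference is real. Navascués and Wolfe [12] proved that the inflation technique [11] is complete. Its certificates are polynomial inequalities between probabilities on fixed alphabets. We use inflation as one ingredient, but impose only the polymatroid axioms on the inflated network.

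### 1.1 Results

We show that entropic inequalities lose nothing, qualitatively or quantitatively, for DAGs in which no node has both a parent and a child. The inequalities have to be applied to *features*, which are functions of one observed variable and an independent die. Features require no interventions and no new data.

Section 2 sets up the framework and states the main tool. Any polymatroid that reproduces the accessible entropies of features gives rise to a joint probability distribution (Theorem 1). Section 3 describes an algorithm for deriving inequalities.

The applications follow in Section 4.

- Every incompatible distribution violates an entropic inequality (Theorem 2).
- The resulting lower bounds on the strength of a missing common ancestor converge to the exact value (Theorem 3).
- Shannon-type inequalities between features decide every marginal problem. In particular they detect every violation of a Bell inequality (Theorem 4).
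- The assumption on the DAG cannot be dropped. In the instrumental scenario, features detect nothing beyond the inequality of [1] (Theorem 5).

Theorem 1 is proved in the supplemental material.

## 2. The information-theoretic framework

### 2.1 Bayesian networks

Random variables take finitely many values, and logarithms are to base 2. Let $G$ be a DAG with observed nodes $V=(V_1,\dots,V_n)$ and possibly some hidden nodes. Fix alphabets $\mathcal V_i$ with at least two letters each, and put $\mathcal V=\prod_i\mathcal V_i$. A distribution $p$ on $\mathcal V$ is *compatible* with $G$ if it is the observed marginal of a Bayesian network on $G$. We write $M(G)$ for the set of these distributions.

A *mediator* is a node with both a parent and a child. The common ancestor DAGs of [1] have no mediators. Neither do Bell scenarios, or networks of independent sources with private or shared measurement settings.

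If $G$ has no mediators, we can assume that all hidden nodes are roots. We can also give every non-root a hidden parent of its own. Neither change affects $M(G)$. By Carathéodory's theorem, applied to one hidden root at a time, each hidden root needs at most $|\mathcal V|$ values [13]. Hence $M(G)$ is compact.

### 2.2 Polymatroids and entropic inequalities

A *polymatroid* is a monotone submodular function $h$ on the finite subsets of a ground set, with $h(\emptyset)=0$. Juxtaposition denotes union, and
$$h(A|B)=h(AB)-h(B),\qquad I_h(A:B|C)=h(A|C)-h(A|BC).$$
We say that $B$ *determines* $A$ if $h(A|B)=0$. A linear inequality is of *Shannon type* if all polymatroids satisfy it.

The *entropy vector* $\mathbf H$ of a distribution lists the entropies of all sets of observed nodes. An *entropic inequality* of a DAG is a homogeneous linear inequality $\ell(\mathbf H)\le0$ that holds for every compatible distribution, on all finite alphabets.

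### 2.3 Features

Let $D_1,D_2,\dots$ be independent of each other and of the data, with $D_j$ uniform on $j$ values. Then $\Omega_d=(D_1,\dots,D_d)$ is a fair die with $d!$ faces.

A *die variable* of level $d$ is a function of $\Omega_d$. A *feature* of $V_i$ of level $d$ is a function of $(V_i,\Omega_d)$. We identify functions that induce the same partition, so each level has finitely many features. Die variables count as features of every $V_i$, and $V_i$ is a feature of itself. If no level is mentioned, any level is allowed. Given finitely many die variables, there is always a *fresh* one, independent of them, with any prescribed rational distribution.

The DAG $G_d$ is obtained from $G$ by adding the following observed nodes:

- a root $\Omega_d$;
- a child of $\Omega_d$ for every other die variable of level $d$;
- a common child of $V_i$ and $\Omega_d$ for every feature of $V_i$ of level $d$ that is not yet a node.

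A distribution $p$ on $\mathcal V$ induces a distribution $p_d$ on the observed nodes of $G_d$. We denote its entropy vector by $\mathbf H_d(p)$. Clearly $p$ is compatible with $G$ if and only if $p_d$ is compatible with $G_d$.

The graph $G_d$ does not record which functions the new nodes compute. Its entropic inequalities must hold for arbitrary alphabets and mechanisms at all nodes, old and new.

### 2.4 Marginal scenarios

A *marginal scenario* is a family $\mathcal M$ of subsets that cover $[n]=\{1,\dots,n\}$. For each $C\in\mathcal M$ we are given a distribution $p_C$ of $V_C=(V_i)_{i\in C}$, and these agree on overlaps. A joint distribution of $V$ need not exist.

**Theorem 1.** *Let $h$ be a polymatroid on the set of all features. Assume that*

*(A) for each $C\in\mathcal M$, the restriction of $h$ to the features of the $V_i$, $i\in C$, is the Shannon entropy computed from $p_C$ and the die;*

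*(B) $I_h(\Omega_d:V)=0$ for all $d$.*

*Then there is a distribution $\tau$ on $\mathcal V$ with marginals $p_C$, $C\in\mathcal M$, such that*
$$h(V_J)\le H_\tau(V_J)\qquad\text{for all }J\subseteq[n]. \tag{1}$$

As an example, let each $V_i$ be a string of length $N$, with $V_C$ distributed as $p_C^{\otimes N}$. Compute features letter by letter with independent dice, and let $h$ be the entropy per letter. Then $\tau$ is the joint distribution at a random position, and (1) follows from subadditivity and concavity of entropy. The theorem produces such a distribution when there are no positions, and even when $h$ does not come from random variables at all.

## 3. Algorithm for deriving the inequalities

Let $G$ have no mediators. To treat compatibility and causal strength together, let $G_d^W$ be $G_d$ with one more hidden root $W$, which has an arrow into each $V_i$.

We *inflate* this DAG as in [11, 12]. Keep a single copy of $W$ and of each die variable. Make $d$ copies of each root of $G$. For each non-root of $G$, make one copy for every choice of copies of its parents in $G$. Give each copy of $V_i$ its own copies of the remaining features of $V_i$. All arrows are inherited from $G_d^W$.

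Choosing one copy of each root of $G$ singles out a subgraph isomorphic to $G_d^W$, which we call a *cell*. We now run the three steps of [1] on the inflated DAG.

**Step 1.** *Shannon cone.* Impose the polymatroid axioms on a set function $h$ on the nodes of the inflated DAG.

**Step 2.** *Causal constraints.* Impose $I_h(A:B|C)=0$ whenever $C$ d-separates $A$ from $B$. Require $h$ to be the same on all cells. Add a variable $t$ and the constraint $I_h(W:V)\le t$, where $V$ is taken from any one cell.

**Step 3.** *Marginalization.* Eliminate all coordinates except $t$ and the vector $\mathbf H$ of values of $h$ on the observed nodes of one cell.

The result is a polyhedral cone that is closed under increasing $t$. It is therefore described by finitely many inequalities, each of the form $\ell(\mathbf H)\le0$ or $\ell(\mathbf H)\le t$. Let $\mathcal L_d$ be the set of linear forms in the inequalities of the second kind, and put
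$$\lambda_d(p)=\max_{\ell\in\mathcal L_d}\ell\big(\mathbf H_d(p)\big).$$

Any Bayesian network on $G_d^W$ gives one on the inflated DAG, by running the same mechanisms with independent noise. Every cell then carries the original distribution. Hence
$$\ell(\mathbf H)\le I(W:V)\qquad(\ell\in\mathcal L_d) \tag{2}$$
for every Bayesian network on $G_d^W$, whatever its alphabets. Taking $W$ constant shows that $\ell(\mathbf H)\le0$ is an entropic inequality of $G_d$. The copies serve only to prove it and do not appear in it.

Every $p_d$ is compatible with $G_d^W$, as one sees by taking $W=V$. So $\mathbf H_d(p)$ satisfies the inequalities of the first kind. It follows that Steps 1 and 2 have a solution with $\mathbf H=\mathbf H_d(p)$ and $t=\lambda_d(p)$.

## 4. Applications

### 4.1 Inference of common ancestors

**Theorem 2.** *Let $G$ be a DAG without mediators, and let $p$ be a distribution on $\mathcal V$. The following are equivalent:*

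1. *$p$ is compatible with $G$;*
2. *for every $d$, the vector $\mathbf H_d(p)$ satisfies all entropic inequalities of $G_d$;*
3. *$\lambda_d(p)\le0$ for every $d$.*

*Moreover, for each $\delta>0$ there is a level $d$ such that $\lambda_d(p)>0$ for all $p$ at $\ell_1$-distance at least $\delta$ from $M(G)$.*

Thus linear information inequalities determine exactly which common ancestor structures can explain a distribution. The theorem also applies to quantum networks. If $p$ is produced by quantum sources arranged as in $G$, then $p_d$ is produced by quantum sources arranged as in $G_d$. So every non-classical network correlation yields a violation of an entropic inequality, without post-selection (compare [5, 7]).

We deduce Theorem 2 from a quantitative statement.

### 4.2 Quantifying causal influences

If $p$ is incompatible with $G$, one can ask how much an additional common ancestor has to contribute. Define
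$$\mathcal C_G(p)=\inf\big\{I(W:V)\;:\;V\sim p,\ \ p(\cdot\,|W=w)\in M(G)\text{ for all }w\big\}.$$
The condition says that the joint distribution of $(W,V)$ arises from $G$ with an extra parent $W$ of all observed nodes. Indeed, each hidden root can carry one independent value for each $w$. For two observed nodes and no arrows, $\mathcal C_G$ is Wyner's common information [14].

**Theorem 3.** *Let $G$ have no mediators. Then $\lambda_d(p)\le\mathcal C_G(p)$ for all $d$, and*
$$\lim_{d\to\infty}\lambda_d(p)=\mathcal C_G(p).$$

*Proof.* The upper bound is (2). For the converse, suppose that $\lambda_d(p)\le t$ for infinitely many $d$. We show that $\mathcal C_G(p)\le t$.

Write $V=(X,O)$, where $X$ collects the observed roots and $O$ the non-roots. Let $s$ be the number of roots of $G$. A cell is indexed by a pair $(e,u)$, where $e$ lists the chosen copies of the observed roots and $u$ those of the hidden roots. Its copy of $V$ is $(X^e,O^{e,u})$. Call two lists *apart* if they differ in every coordinate. Fix integers $k\ge r$.

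*A limiting polymatroid.* For each of the above $d$ with $d\ge k$, take a solution $h_d$ of Steps 1 and 2 with $\mathbf H=\mathbf H_d(p)$ and the given $t$. Put $\xi=h_d(X|W)$ and $\eta=h_d(O|XW)$, evaluated in any cell. Both numbers lie in $[0,\log|\mathcal V|]$, and
$$\xi+\eta\ge H(p)-t. \tag{3}$$
If $e_1,\dots,e_r$ are pairwise apart, the $X^{e_l}$ are mutually d-separated by $W$. If $u_1,\dots,u_r$ are pairwise apart, the $O^{e,u_l}$ are mutually d-separated by $WX^e$. In these cases
$$h_d(X^{e_1}\cdots X^{e_r})\ge r\xi,\qquad h_d(O^{e,u_1}\cdots O^{e,u_r})\ge r\eta. \tag{4}$$

Let $\mathbf V$ be the family of copies of the $V_i$ whose indices all lie in $[k]$. Restrict $h_d$ to the features of these copies. By d-separation, $I_{h_d}(\Omega_d:\mathbf V)=0$. The value of $h_d$ on a fixed finite set of features is at most the sum of their entropies. By a diagonal argument, a subsequence converges pointwise to a polymatroid $h$ on all features of $\mathbf V$. We may assume that $\xi$ and $\eta$ converge as well, and we keep their names.

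Now apply Theorem 1, with the cells as marginal scenario. It gives a distribution $\tau$ of $\mathbf V$ under which every cell has distribution $p$. By (1), the inequalities (4) hold with $H_\tau$ in place of $h_d$. From now on $\mathbf V\sim\tau$.

*Sampling a cell.* Choose $(e,u)$ uniformly and independently of $\mathbf V$, and let $V^*=(X^*,O^*)=(X^e,O^{e,u})$. Then $V^*\sim p$. We claim that
$$H(X^*|\mathbf V)\ge\xi-\varepsilon,\qquad H(O^*|\mathbf V,e)\ge\eta-\varepsilon, \tag{5}$$
where
$$\varepsilon=\frac{sr^2}{k}\log|\mathcal V|+\frac{|\mathcal V|\log(r+1)}{r}.$$

To see this, draw $e_1,\dots,e_r$ independently and uniformly, and let $\Sigma=(X^{e_1},\dots,X^{e_r})$. The lists are pairwise apart with probability at least $1-sr^2/k$. Conditioning on them and using (4) gives $H(\Sigma)\ge(1-sr^2/k)\,r\xi$.

On the other hand, the entries of $\Sigma$ are i.i.d. given $\mathbf V$. So $\Sigma$ is independent of $\mathbf V$ given its empirical distribution, which takes at most $(r+1)^{|\mathcal V|}$ values. Hence
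$$H(\Sigma)\le rH(X^*|\mathbf V)+|\mathcal V|\log(r+1).$$
This proves the first inequality in (5). The second follows in the same way, by fixing $e$ and drawing $u_1,\dots,u_r$.

*The common ancestor.* As in [12], we read each value of $\mathbf V$ as a causal model in which the hidden variables are copy indices. For each observed root $j$, and each letter $x$ that occurs among its copies, choose the index $\theta_j(x)$ of a copy with value $x$. For $x=X_j^*$ take the $j$-th coordinate of $e$. For the other letters choose uniformly and independently among the eligible indices. Given $\mathbf V$, the table $\theta$ is then independent of $(X^*,u)$. Put $W^*=(\mathbf V,\theta)$.

Given $W^*$, the coordinates of $X^*$ and of $u$ are mutually independent. The $j$-th coordinate of $e$ is $\theta_j(X^*_j)$, so each coordinate of $O^*$ is a function of its parents among $(X^*,u)$. Thus all conditional distributions of $V^*$ given $W^*$ lie in $M(G)$. By (5) and (3),
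$$H(V^*|W^*)=H(X^*|\mathbf V)+H(O^*|\mathbf V,e)\ge H(p)-t-2\varepsilon .$$
So $\mathcal C_G(p)\le t+2\varepsilon$. Let $k\to\infty$ and then $r\to\infty$. ∎

*Proof of Theorem 2.* The implications from 1 to 2 and from 2 to 3 were noted in Sections 2.3 and 3. Next, $I(W:V)$ is the average relative entropy of $p(\cdot|w)$ with respect to $p$. Pinsker's inequality therefore gives
$$\mathcal C_G(p)\ge\frac{1}{2\ln2}\min_{q\in M(G)}\|q-p\|_1^2 .$$
Since $M(G)$ is compact, the right side is positive for $p\notin M(G)$. By Theorem 3, statement 3 implies statement 1.

For the last claim, suppose that every level $d$ admits a distribution $p^{(d)}$ at distance at least $\delta$ from $M(G)$ with $\lambda_d(p^{(d)})\le0$. Pass to a subsequence converging to some $p$. Entropies of features are continuous in the distribution, so the limiting polymatroid in the previous proof satisfies (A) for $p$. That proof gives $\mathcal C_G(p)=0$, a contradiction. ∎

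### 4.3 Marginal problems and non-locality

For marginal problems, neither copies nor causal constraints are needed. Call a set of features *accessible* if, for some $C\in\mathcal M$, it consists of features of the $V_i$ with $i\in C$. Its entropy can be computed from $p_C$.

**Theorem 4.** *The distributions $p_C$ are the marginals of a joint distribution if and only if the entropies of accessible sets satisfy all Shannon-type inequalities that involve only such sets.*

*Proof.* Necessity is clear. Conversely, by linear programming duality the accessible entropies of each level extend to a polymatroid. A diagonal argument gives a polymatroid $h$ on all features that satisfies (A). It remains to arrange (B).

Fix $d$, and take $d$ independent die variables $\Omega^{(1)},\dots,\Omega^{(d)}$, each distributed like $\Omega_d$. They are independent under $h$, so
$$\sum_l I_h(\Omega^{(l)}:V)\le h(V)\le\log|\mathcal V|.$$
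Choose $l$ with the smallest summand, and substitute $\Omega^{(l)}$ for $\Omega_d$ in every feature of level $d$. This gives a polymatroid $h_d$ on the features of level $d$ with the correct accessible values, and with $I_{h_d}(\Omega_d:V)\le(\log|\mathcal V|)/d$. A pointwise limit of a subsequence of the $h_d$ satisfies (A) and (B). Now apply Theorem 1. ∎

Bell locality and non-contextuality are marginal problems [4]. Hence every non-local or contextual distribution violates a Shannon-type inequality, for any number of parties, settings and outcomes. This is consistent with the conjecture of [9], where the processed data must stay in the original scenario. Here each measurement outcome is replaced by many features.

### 4.4 Conditions for instrumentality

Let $G$ now be the instrumental DAG. It has arrows $Z\to X\to Y$ and a hidden common parent $U$ of $X$ and $Y$. The node $X$ is a mediator. The entropic inequality found in [1] is
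$$I(Z:XY)\le H(X). \tag{6}$$

**Theorem 5.** *For the instrumental DAG, $\mathbf H_d(p)$ satisfies all entropic inequalities of $G_d$, for all $d$, if and only if $p$ satisfies (6).*

*Proof.* Inequality (6) is itself an entropic inequality of $G_d$, so we only need the "if" direction.

We may assume that (6) is strict. Indeed, $H(X)-I(Z:XY)$ is concave in $p(x,y|z)$, and it is positive when $p(x,y|z)$ is uniform. So every solution of (6) is a limit of strict solutions, and $\mathbf H_d$ is continuous.

We approximate $p^{\otimes N}$ by compatible distributions, using a soft covering argument as in [15]. Below, $x,y,z$ are strings of length $N$, and $p$ also denotes the product distribution. Let $U$ be a random table with independent entries $U(x)\sim p(\cdot|x)$. Define a distribution $Q$ by drawing $x\sim p$ independently of $U$, setting $y=U(x)$, and drawing $z\sim p(\cdot|x,y)$. Its observed marginal is $p^{\otimes N}$.

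The distribution
$$Q'(u,z,x,y)=Q(u)\,p(z)\,Q(x|z,u)\,1[y=u(x)]$$
is a Bayesian network on $G$, with undefined conditionals chosen arbitrarily. We have
$$\|Q-Q'\|_1=\sum_zp(z)\,\mathbb E\Big|\sum_x\rho\big(z,x,U(x)\big)-1\Big|,\qquad \rho(z,x,y)=\frac{p(x)\,p(z|x,y)}{p(z)}.$$
For each $z$, the terms of the inner sum are independent and non-negative, and their means add up to 1. Split each term according to whether it exceeds a threshold $\delta>0$. The small parts have total variance at most $\delta$. The large parts contribute at most twice their mean. Hence
$$\|Q-Q'\|_1\le\sqrt\delta+2\Pr\nolimits_{p^{\otimes N}}[\rho>\delta].$$
By the law of large numbers, $\frac1N\log\rho$ tends in probability to $I(Z:XY)-H(X)<0$. Since $\delta$ is arbitrary, $\|Q-Q'\|_1\to0$.

Now compute the features of level $d$ letter by letter, with $N$ independent dice. From $Q'$ we obtain a distribution that is compatible with $G_d$ and whose distance from $p_d^{\otimes N}$ tends to zero. By Fano's inequality, its entropy vector is $N\mathbf H_d(p)+o(N)$. This vector satisfies every entropic inequality of $G_d$. Divide by $N$ and take the limit. ∎

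For an example, let $Z$ be a fair bit, and let $X$ be an independent bit with $p(X=0)=3/4$. Put $Y=Z$ if $X=0$, and $Y=0$ otherwise. Then $I(Z:XY)=3/4<H(X)\approx0.81$, so all the entropic tests are passed. But $\sum_y\max_zp(X=0,y|z)=3/2$, which violates Pearl's instrumental inequality [16].

The same failure occurs in larger graphs. Take any DAG whose hidden nodes are roots and which contains the instrumental DAG as a subgraph. Assume that $Z$ and $Y$ are joined neither by an arrow nor by a hidden parent. Extend the example by setting all further observed variables to 0. The proof of Theorem 5 shows that it still passes all the entropic tests.

To see that it is incompatible we argue as in [17]. If all observed variables other than $Z$ and $Y$ are clamped to 0, then $Z$ and $Y$ become independent, say with distributions $\alpha$ and $\beta$. Any compatible distribution satisfies $p(z,y,\text{rest}=0)\le\alpha(z)\beta(y)$. For the example this would give $(3/8)^2\le\alpha(0)\alpha(1)\beta(0)\beta(1)\le1/16$, which is false.

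## 5. Conclusions

For DAGs without mediators, linear inequalities between the entropies of features characterize compatibility. They also determine the exact strength of a missing common ancestor. A mediator can destroy completeness, because over many samples it can pass on coded information, and linear entropy inequalities cannot exclude this.

Our proofs use compactness and give no bound on the level $d$. The linear programs are also very large. The results therefore settle what the entropic method can detect, but do not provide an efficient test. It remains open to find small families of features that suffice, and to describe the detectable distributions for a general DAG with mediators.

## Supplemental Material

Here we prove Theorem 1. Each event $\{V_i\in A\}$ splits the die into two parts, one revealed when the event occurs and one revealed when it does not. Lemma 6 assigns a weight to every such part. Lemma 8 shows that different splittings have a common refinement. In Lemma 9 the weights of the resulting pieces become the distribution $\tau$. Lemma 10 supplies the entropy bound (1).

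The first lemma is a characterization of entropy in the spirit of [18]. It does not assume that $g(X)$ depends only on the distribution of $X$.

**Lemma 6.** *Let $g$ be a polymatroid on the die variables. Assume that $g(X|Y_1\cdots Y_r)=0$ whenever $X$ is a function of $Y_1,\dots,Y_r$ (with $r\ge0$), and that $I_g(X:Y)=0$ whenever $X$ and $Y$ are independent. Then $g=wH$ for a constant $w\ge0$.*

*Proof.* First we show that $g$ respects conditional independence, by a functional representation [19]. Let $X$ and $Y$ be independent given $Z$. For each value $z$, let $N_z$ equal $X$ if $Z=z$, and otherwise let it equal a fresh variable with distribution $P(X|Z=z)$. Then $N=(N_z)_z$ is independent of $(Y,Z)$, and $X$ is a function of $(N,Z)$. So $I_g(X:Y|Z)\le I_g(N:YZ)=0$.

Let $B$ be a non-empty event that depends on finitely many $D_j$. Let $X_B$ equal $X$ on $B$ and a blank symbol elsewhere, and put $g_B(X)=g(X_B|1_B)$. By the previous paragraph, $g_B$ satisfies the hypotheses of the lemma with respect to $P(\cdot|B)$.

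If $Z$ has level sets $B_1,\dots,B_r$, then
$$g(X|Z)=g(X_{B_1}\cdots X_{B_r}|Z)=\sum_l g_{B_l}(X). \tag{7}$$
The second equality holds because the $X_{B_l}$ are mutually independent given $Z$, and $X_{B_l}$ is independent of $Z$ given $1_{B_l}$.

Next, suppose that $R$ is uniform on $\mathbb Z_m$ given $B$, and that $X$ takes values in $\mathbb Z_m$. Let $N$ be fresh and uniform on $\mathbb Z_m$, and put $R'=X+N$. Given $B$, the variables $R$ and $R'$ are independent and uniform. Hence
$$g_B(X)=g_B(X|N)\le g_B(R')=g_B(R'|R+R')\le g_B(R). \tag{8}$$
So $g_B(R)$ depends only on $B$ and $m$, and it is non-decreasing in $m$. Its value at $mm'$ is the sum of its values at $m$ and $m'$. Comparing powers of $m$ with powers of 2 gives $g_B(R)=\mu(B)\log m$ for some $\mu(B)\ge0$. Let $w$ be the value of $\mu$ on the sure event.

Finally, let $X$ have level sets $B_x$. Applying (7) to a fresh fair bit, conditioned on $X$, shows that $\sum_x\mu(B_x)=w$. Take positive integers $m_x$ with sum $m$. Let $Y$ be a refinement of $X$ that is uniform on $m_x$ values given $B_x$. By (7) and (8),
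$$g(X)+\sum_x\mu(B_x)\log m_x=g(Y)\le w\log m,$$
with equality if $Y$ is uniform. Thus
$$g(X)\le-\sum_x\mu(B_x)\log q_x$$
for every positive rational distribution $q$, with equality for $q_x=P(B_x)$.

If $w=0$ we are done. Otherwise, by Gibbs' inequality, the right side attains its infimum only at $q_x=\mu(B_x)/w$. Hence $\mu(B_x)=wP(B_x)$, and $g(X)=wH(X)$. ∎

In the next definition and lemma, $g$ is a polymatroid on a set containing the die variables, and $g=H$ on die variables.

**Definition 7.** A *part* $a$ assigns to each die variable $X$ a finite subset $X^a$ of the ground set, such that under $g$:

- $X$ determines $X^a$;
- if $X$ is a function of $Y_1,\dots,Y_r$, then $Y_1^a\cdots Y_r^a$ determines $X^a$.

The union $ac$ of two parts, defined by $X^{ac}=X^aX^c$, is again a part. Parts $a$ and $b$ are *complementary* if, for every $X$, the set $X^aX^b$ determines $X$ and $I_g(X^a:X^b)=0$.

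Lemma 6 applies to $X\mapsto g(X^a)$. So every part has a weight $w(a)\in[0,1]$ with
$$g(X^a)=w(a)H(X). \tag{9}$$
Moreover, for all die variables $X$ and $Y$,
$$I_g(X:Y^a|X^a)=0. \tag{10}$$
To see this, write $Y$ as a function of $(X,N)$ with $N$ independent of $X$, as in the proof of Lemma 6. Then $X^aN$ determines $Y^a$, so the left side is at most $I_g(X:N)=0$.

The next lemma adapts two ideas about tensor products of polymatroids. A polymatroid that has a tensor product with the uniform matroid $U_{2,3}$ satisfies Ingleton's inequality [20], and such a product can be used to extract common information [21]. Shannon entropy violates Ingleton's inequality, and this rules out a component of type $U_{2,3}$.

**Lemma 8.** *If $a$ and $b$ are complementary and $c$ is any part, then $I_g(X^a:X^b|X^c)=0$ for all $X$.*

*Proof.* By (9), $I_g(X^a:X^b|X^c)=\sigma H(X)$ for a constant $\sigma\ge0$. We show that $\sigma=0$, writing $I$ for $I_g$.

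*Making the three parts pairwise independent.* Let $\Omega,R,R'$ be independent die variables, uniform on $\mathbb Z_2^2$. Put
$$Q=\Omega+R,\qquad Q'=\Omega+R',\qquad Z=R^aQ^c,\qquad Z'=R'^{\,b}Q'^{\,c}.$$
The set $\Omega^cRR'$ determines $ZZ'$. Also, $\Omega^aQ$ determines $Z$, and $\Omega^bQ'$ determines $Z'$. The four sets $\Omega^a,\Omega^b,Q,Q'$ are mutually independent under $g$. Therefore
$$I(\Omega:ZZ'|\Omega^c)=0,\qquad I(\Omega^aZ:\Omega^bZ')=0. \tag{11}$$
Since $R$ is independent of $\Omega$ and also of $Q$,
$$I(\Omega^a:Z)=I(\Omega^aR^a:Q^c)\ge I(Q^a:Q^c)=I(\Omega^a:\Omega^c)=I(\Omega^a:\Omega^cZZ').$$
The last two equalities use (9) and (11). It follows that $I(\Omega^a:\Omega^cZ'|Z)=0$. In the same way, $I(\Omega^b:\Omega^cZ|Z')=0$.

Let $g'=g(\cdot|ZZ')$, and write $I'$ for $I_{g'}$. By these two identities and (11), the sets $\Omega^a,\Omega^b,\Omega^c$ are pairwise independent under $g'$.

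*Values of $g'$.* Let $X$ be a function of $\Omega$. By (10) and (11),
$$I(X:\Omega^fZZ'|X^f)=0\qquad\text{for }f=c\text{ and for }f=ac. \tag{12}$$
Use pairwise independence, the fact that $X^aX^b$ determines $X^c$, and (12) with $f=c$. This gives
$$g'(X^c)=I'(X^a:X^b|X^c)=\sigma H(X), \tag{13}$$
$$g'(X^a)=g'(X^a|X^c)=\big(w(ac)-w(c)\big)H(X). \tag{14}$$
Let $Y$ be another function of $\Omega$. The sets $\Omega^aY^b$ and $\Omega^aY$ determine each other. By (12) for $Y$ with $f=ac$, pairwise independence and (13),
$$g'(X^c|\Omega^aY^b)=g'(X^c|\Omega^aY^c)=g'(X^c|Y^c)=\sigma H(X|Y).$$
Consequently
$$I'(\Omega^a:X^cY^b)=g'(X^c)-g'(X^c|\Omega^aY^b)=\sigma\,I_H(X:Y). \tag{15}$$

*The Ingleton violation.* Write $\Omega=(B_1,B_2)$, and put
$$E=\min(B_1,B_2),\qquad F=\max(B_1,B_2),\qquad K=E^cF^b.$$
The variables $E$ and $F$ are dependent, but they are independent given either bit $B_j$.

Take $X=(E,B_j)$ and $Y=(F,B_j)$. Then $I_H(X:Y)=1$, so (15) gives $I'(\Omega^a:X^cY^b)=\sigma$. But already
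$$I'(B_j^a:X^cY^b)\ge I'(B_j^a:B_j^cB_j^b)=g'(B_j^c)=\sigma.$$
Hence $I'(\Omega^a:X^cY^b|B_j^a)=0$. Since $X^cY^b$ determines $K$, we obtain $I'(B_j^a:K)=I'(\Omega^a:K)$ for $j=1,2$.

By (14), $I'(B_1^a:B_2^a)=0$. Therefore
$$I'(\Omega^a:K)\ge I'(B_1^a:K)+I'(B_2^a:K)=2\,I'(\Omega^a:K).$$
So $I'(\Omega^a:K)=0$. By (15) this quantity equals $\sigma I_H(E:F)$, and thus $\sigma=0$. ∎

From now on $h$ satisfies (A) and (B), and $g=h(\cdot|V)$. Then $g=H$ on die variables. We will use the following rule several times:
$$\text{if }\ I_h(\Xi:V)=0\ \text{ and }\ h(S|\Xi V_J)=0,\quad\text{then }\ h(S|V_J)=g(S). \tag{16}$$
It holds because $I_h(S:V|V_J)\le I_h(\Xi:V|V_J)=0$. Taking $\Xi=\Omega_d$ shows that $g(S)=H(S|V_i)$ for every finite set $S$ of features of $V_i$.

For $A\subseteq\mathcal V_i$, let $X^{[i,A]}$ be the feature that equals $X$ if $V_i\in A$ and is blank otherwise. By the last remark, $[i,A]$ is a part. It is complementary to $[i,\bar A]$, where $\bar A=\mathcal V_i\setminus A$.

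For a finite set $S$ of features and $v\in\mathcal V$, let $S_v$ be the die variable obtained by substituting $v$ for $V$ in all members of $S$.

**Lemma 9.** *There is a distribution $\tau$ on $\mathcal V$ such that, for every finite set $S$ of features,*
$$g(S)=\sum_v\tau(v)H(S_v).$$

*Proof.* For a box $\mathbf A=\prod_iA_i\subseteq\mathcal V$, let $c(\mathbf A)$ be the union of the parts $[i,\bar A_i]$. Write $c(v)$ for $c(\{v\})$, and define
$$\tau(v)=1-w(c(v))\ge0.$$

Let $\Omega=\Omega_d$, with $d\ge2$ large enough that all members of $S$ have level $d$. Under $g$, a feature $T\in S$ of $V_i$ and the die variable $T_v$ determine each other given $\Omega^{c(v)}$. This is because they agree when $V_i=v_i$, and $\Omega$ is revealed otherwise. With (10) and (9) we get
$$g(S|\Omega^{c(v)})=g(S_v|\Omega^{c(v)})=g(S_v|S_v^{c(v)})=\tau(v)H(S_v). \tag{17}$$

*Upper bound.* Cut a box $\mathbf A$ into two boxes $\mathbf A'$ and $\mathbf A''$ by partitioning one side, $A_i=A'\sqcup A''$. Put $c=c(\mathbf A)$, $a=[i,\overline{A'}]$ and $b=[i,A']$. Then $\Omega^{ca}$ and $\Omega^{c(\mathbf A')}$ determine each other, and so do $\Omega^{cb}$ and $\Omega^{c(\mathbf A'')}$.

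Since $g(S|\Omega)=0$, submodularity and Lemma 8 give, respectively,
$$g(S\Omega^{ca})+g(S\Omega^{cb})\ge g(S\Omega^c)+g(\Omega),$$
$$g(\Omega^{ca})+g(\Omega^{cb})=g(\Omega^c)+g(\Omega).$$
Subtracting, we find
$$g(S|\Omega^{c(\mathbf A)})\le g(S|\Omega^{c(\mathbf A')})+g(S|\Omega^{c(\mathbf A'')}),$$
with equality for $S=\{\Omega\}$. Start from $\mathbf A=\mathcal V$ and cut until only points remain. By (17),
$$\Delta(S):=\sum_v\tau(v)H(S_v)-g(S)\ge0 .$$
The case $S=\{\Omega\}$ shows that $\sum_v\tau(v)=1$.

*Equality.* Given $V_i$, a feature $T$ of $V_i$ is equivalent to the set of features $(T_x)^{[i,\{x\}]}$, $x\in\mathcal V_i$. Here $T_x$ is $T$ with $x$ substituted for $V_i$. This replacement does not change $\Delta$. So we may assume that $S$ consists of die variables and of features of the form $X^{[i,A]}$. We use induction on the number of the latter.

If there are none, then $\Delta(S)=0$. Otherwise write $S=S'X^a$ with $a=[i,A]$, and let $b=[i,\bar A]$. By submodularity,
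$$g(S'X^a)+g(S'X^b)\ge g(S')+g(S'X).$$
For each $v$, the function $S\mapsto H(S_v)$ satisfies the same relation with equality, because one of $X^a,X^b$ becomes $X$ and the other becomes constant. Hence
$$\Delta(S'X^a)+\Delta(S'X^b)\le\Delta(S')+\Delta(S'X).$$
The right side vanishes by induction, and both terms on the left are non-negative. So $\Delta(S)=0$. ∎

Lemma 9 concerns only quantities conditioned on all of $V$, whereas (1) bounds the entropy of $V$ itself. For actual random variables one would compress $V_i$ with a code that depends on the other variables. No feature depends on two of the $V_j$, so we split the code into shares, as in conditional disclosure of secrets [22].

**Lemma 10.** *If $J\subseteq[n]$ is non-empty and $i\notin J$, then $h(V_i|V_J)\le H_\tau(V_i|V_J)$.*

*Proof.* Identify $\mathcal V_i$ with a cyclic group. Let $x$ range over $\mathcal V_i$, and $z$ over the values of $V_J$. Fix a positive rational conditional distribution $q(x|z)$ with common denominator $m$. Choose maps $\phi_z:\mathbb Z_m\to\mathcal V_i$ with $|\phi_z^{-1}(x)|=m\,q(x|z)$.

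Take the following independent, uniformly distributed die variables:

- $R_z\in\mathbb Z_m$ for each $z$;
- $N_{z,x}\in\phi_z^{-1}(x)$ for each $z$ and $x$;
- a table $F_{z,j}:\mathbb Z_m\to\mathcal V_i$ for each $z$ and each $j\in J$;
- a key $K\in\mathcal V_i$.

Put $F_z=\sum_{j\in J}F_{z,j}$, and define
$$P_z(y)=\phi_z(y-R_z)-F_z(y),\qquad Y_z=N_{z,V_i}+R_z,\qquad Y'_z=F_z(Y_z)+K.$$
A letter without indices denotes the whole family. Then $P$ is a die variable, and $A=(Y,Y')$ is a feature of $V_i$. For $j\in J$, let $B_j$ be the feature of $V_j$ that lists the tables $F_{z,j}$ with $z_j=V_j$. Let $B=\{B_j:j\in J\}$. For every $z$ we have
$$Y'_z+P_z(Y_z)=V_i+K. \tag{18}$$

*Decoding.* The feature $\Xi=(Y,F,K)$ of $V_i$ is uniformly distributed for each value of $V_i$. So $g(\Xi)=H(\Xi|V_i)=h(\Xi)$, which means that $I_h(\Xi:V)=0$. The set $\Xi V_J$ determines $A$, $B$ and $K$. By (16),
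$$h(K|ABV_J)=g(K|AB).$$
If $V_J=z$, then $B$ contains all shares of $F_z$, and $K=Y'_z-F_z(Y_z)$. So $g(K|AB)=0$ by Lemma 9. By (18), $APK$ determines $V_i$. Altogether $h(V_i|ABPV_J)=0$, and therefore
$$h(V_i|V_J)\le I_h(V:ABP|V_J)\le h(AP)+h(B|PV_J)-g(ABP).$$

By (18), $(A,P)$ is a fixed function of $(Y,P,V_i+K)$, and this triple is uniform for each value of $V_i$. Hence $h(AP)=g(AP)$. Also $h(B|PV_J)=g(B|P)$, by (16) with $\Xi=\Omega_d$ for large $d$. We conclude that
$$h(V_i|V_J)\le I_g(A:B|P). \tag{19}$$

*The cost of the code.* By Lemma 9, the right side of (19) is an average over $v\sim\tau$ of ordinary conditional mutual informations. Fix $v$, with $v_i=x$ and $v_J=z$.

For each $z'$ choose an index $j(z')\in J$. If $z'\ne z$, choose it to be a coordinate where $z'$ and $z$ differ, so that $B$ does not contain $F_{z',j(z')}$. Let $F^\circ$ consist of all shares other than the $F_{z',j(z')}$. Then $R,N,K,P,F^\circ$ are independent.

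Now $A$ is a function of $(P,Y,K)$ by (18), and $B$ is a function of $(P,F^\circ,R_z)$. For this $v$ we therefore have
$$I(A:B|P)\le I(YK:F^\circ R_z|P)=I(Y_z:R_z)=-\log q(x|z).$$
With (19), this gives
$$h(V_i|V_J)\le-\sum_{x,z}\tau(x,z)\log q(x|z).$$
Let $q$ tend to the conditional distribution of $V_i$ given $V_J$ under $\tau$. ∎

*Proof of Theorem 1.* Take $\tau$ from Lemma 9. Let $C\in\mathcal M$, fix a value $v_C$, and let $R$ be a fair bit among the die variables. Consider the set
$$S=\big\{R^{[i,\,\mathcal V_i\setminus\{v_i\}]}:i\in C\big\}.$$
It reveals $R$ unless $V_C=v_C$. By (A), (16) and Lemma 9,
$$1-p_C(v_C)=h(S|V_C)=g(S)=1-\tau(V_C=v_C).$$
So $\tau$ has the marginals $p_C$. In particular $h(V_i)=H_\tau(V_i)$ for every $i$. Inequality (1) now follows from Lemma 10 and the chain rule. ∎
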